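# Convex Dilated Matrix Inequalities in Continuous Time: Rigidity and the Price of Removing the Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what dilated matrix inequalities (MIs) for the continuous-time $L_2$ gain can achieve without a line search. We treat all conditions that are convex and relatively open in the slack matrix $G$ and the products $AG$, $CG$. These include strict LMIs with any number of auxiliary variables. For order $n\ge4$ and a nonzero disturbance matrix, it is shown that such a condition is lossless only if $G$, up to a fixed right factor and a scalar, solves the conventional Bounded Real LMI. For strictly proper systems, we also find the price of leaving this class. If the numerical range of the normalized slack matrix may reach an angle $\theta\in(0,\pi/2)$, the smallest possible worst-case overestimate of the gain is of order $n^{2\theta/\pi}$. An explicit LMI attains this order.

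## 1. INTRODUCTION

Multi-objective and robust synthesis problems are usually made convex by imposing one Lyapunov matrix on all objectives [1]. Dilation weakens this requirement: the objectives share only a square slack matrix $G$, and the controller is recovered from $Y=KG$. In discrete time, this gives lossless LMIs for stability and for the $H_2$ and $H_\infty$ norms [2]. In continuous time, convex dilations are available for stability and the $H_2$ norm [3].

The continuous-time $L_2$ gain has resisted this treatment. Its dilated synthesis conditions contain a scalar that multiplies $G$ and must be found by a line search [4]–[7]. Sajjadi-Kia and Jabbari [5] suggested that this non-convexity cannot be avoided. To our knowledge, no proof has been given. The recent obstructions of Lee [8] come from structure in the gain or from the topology of the solution set. They do not apply here, since a single $L_2$ objective does have a convex description. The question is whether it has any other.

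Here, we show that for $n\ge4$ it essentially has no other in the variables $(G,AG,CG)$. The main step is a classification. Every relatively open convex condition that recognizes all stable matrices implies a positive-real inequality with one scalar multiplier of monotone phase (Theorem 1), and every monotone phase with values in $[0,\pi/2]$ occurs (Theorem 2). Positive-real and numerical-range conditions are known to be *sufficient* for stability [9]–[11]. The new point is that convexity forces them.

For strictly proper systems with $B\neq0$, a nonzero phase then forces conservatism that grows as a power of $n$ (Theorem 3). This rules out lossless convex dilation (Theorem 4), and a new LMI shows that the power is sharp (Theorem 5). Finally, we state the consequence for multi-objective design (Theorem 6).

The closed-loop system is
$$\dot x=Ax+Bw,\qquad z=Cx+Dw,\qquad x\in\mathbb R^n,$$
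with transfer function $T_{zw}(s)=C(sI-A)^{-1}B+D$. Under state feedback, $A=A_0+B_2K$ and $C=C_0+D_{12}K$, so $AG$ and $CG$ are linear in $(G,Y)$. We write $\mathbf{He}(Z)=Z+Z^*$. The real part $\operatorname{Re}Z$ and the conjugate $\bar Z$ are taken entrywise. Vector norms are $|\cdot|$, and $\|\cdot\|_F$ is the Frobenius norm.

## 2. The Structure of Convex Dilated MIs

### 2.1 Convex Tests

**Lemma 1 (Bounded Real Lemma [1]).** *$A$ is Hurwitz and $\|T_{zw}\|_\infty<\gamma$ if and only if some $Q>0$ satisfies*
$$\begin{pmatrix}\mathbf{He}(AQ)&B&QC^T\\ \star&-\gamma I&D^T\\ \star&\star&-\gamma I\end{pmatrix}<0.\tag{1}$$

**Lemma 2 ([12]).** *Let $H$ be Hermitian and $P_1,P_2\ge0$. If $y^*Hy>2\sqrt{(y^*P_1y)(y^*P_2y)}$ for all $y\ne0$, then $H>\lambda P_1+\lambda^{-1}P_2$ for some $\lambda>0$.*

Fix $B$, $D$ and $\gamma>\|D\|$. A **convex test** is a convex set $\mathcal C$ of real triples $(G,M,N)$ that is relatively open, meaning open in its affine hull, and has the following property. For every member, $G$ is invertible, and $A=MG^{-1}$, $C=NG^{-1}$ give a Hurwitz $A$ and $\|T_{zw}\|_\infty<\gamma$.

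The test **certifies** $(A,C)$ if $(G,AG,CG)\in\mathcal C$ for some $G$. We use three measures of its quality.

- It is **complete** if it certifies $(A,0)$ for every Hurwitz $A$.
- It is **lossless** if it certifies every stable system with $\|T_{zw}\|_\infty<\gamma$.
- For $D=0$, its **loss** is the infimum of all $\rho\ge1$ such that it certifies every stable system with $\|T_{zw}\|_\infty<\gamma/\rho$.

A test with finite loss is complete. A **stability test** is defined in the same way, with $N$ and the gain bound omitted.

Any system of strict LMIs and linear equations gives a relatively open convex set once its other variables are projected out. The set may depend on $(B,D,\gamma)$ in any way. We assume no invariance under changes of coordinates, and no use of quadratic Lyapunov functions.

We need three standard facts about a relatively open convex set [13].

- **(R1)** Its linear images, and its intersections with other such sets, are relatively open.
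- **(R2)** If it omits $0$, some linear functional is positive on it.
- **(R3)** A linear functional that is nonnegative on it is either positive or identically zero there.

### 2.2 A Phase Inequality for Complete Tests

**Theorem 1.** *Let $n\ge4$ and $D=0$, and let $\mathcal C$ be a complete convex test. There exist an invertible real matrix $T$ and a nondecreasing function $\theta:(0,\infty)\to[0,\pi/2]$ with the following property. After $(G,M,N)$ is replaced by $(GT,MT,NT)$, every member satisfies $\mathbf{He}(G)>0$, $\mathbf{He}(M)<0$ and*
$$\operatorname{Re}\big[e^{-j\theta(\omega)}y^*(j\omega G-M)y\big]>\gamma^{-1}|B^Ty|\,|Ny|\tag{2}$$
*for all $\omega>0$ and all nonzero $y\in\mathbb C^n$. The same holds for complete stability tests, with right side zero. The matrix $T$ is unique up to a positive scalar, and $\theta$ is unique except at its jumps.*

**Proof.** Let $\mathcal K=\{(G,M):(G,M,0)\in\mathcal C\}$. Let $\mathcal D$ be the convex cone of real pairs $(E,F)$ with $\operatorname{tr}(FG-EM)\ge0$ on $\mathcal K$.

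For nonzero $y,v\in\mathbb C^n$, call $(s,y,v)$ *valid* if
$$\operatorname{Re}\,y^*(sG-M)v\ge0\quad\text{on }\mathcal K.$$
Equivalently, $(\operatorname{Re}vy^*,\operatorname{Re}svy^*)\in\mathcal D$. When $\operatorname{Re}s\ge0$, the matrix $sG-M$ is invertible on $\mathcal K$. By (R2), every $y$ then has a valid partner $v$, and every $v$ a valid partner $y$, with strict inequality. The partner can be taken real when the data are real.

*Step 1: a property of $\mathcal D$.* Suppose that $(E,F)\in\mathcal D$, $E\ne0$ and $\operatorname{range}F\subset\operatorname{range}E$. We claim that
$$u^*F=\lambda u^*E,\quad u^*E\ne0,\quad \operatorname{Re}\lambda\ge0\qquad\text{for some }u,\lambda.\tag{3}$$
Otherwise, the Hautus stabilizability test gives a Hurwitz solution $A_1$ of $F=EA_1$. By (R2), there is $H$ with $\operatorname{tr}(HGE)>0$ on $\mathcal K$. For small $t>0$, completeness provides a member $(G,(A_1+tH)G)$ of $\mathcal K$. On this member, $\operatorname{tr}(FG-EM)=-t\operatorname{tr}(HGE)<0$, a contradiction.

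*Step 2: real vectors.* Let $(s_i,y_i,v_i)$ be real valid triples with distinct $s_i\ge0$. Then
$$\text{the }y_i\text{ are independent}\ \Longrightarrow\ \text{the }v_i\text{ are independent}.\tag{4}$$
If not, pass to a minimal dependent family of the $v_i$, and apply (3) to $E=\sum v_iy_i^T$, $F=\sum s_iv_iy_i^T$. We get $(s_i-\lambda)u^*v_i=0$ for every $i$. All but at most one of the numbers $u^*v_i$ vanish, so all vanish by minimality. This contradicts $u^*E\ne0$.

Taking $v_1=v_2$ in (4) shows that all real partners of a given $v$, for all $s\ge0$, lie on one line $\psi(v)$. The map $\psi$ of real projective space is onto. It has a closed graph, so it is continuous.

Choose preimages of $e_1,\dots,e_n$ and $e_1+\dots+e_n$. By (4), any $n$ of them are independent. After right multiplication of the test by a suitable $T$, the map $\psi$ therefore fixes these $n+1$ points.

Again by (4), $\psi$ maps any subspace spanned by fixed points into itself. Hence it fixes all points obtained from these $n+1$ by repeated joins and intersections. By the classical Möbius net construction, these are all the rational points. Continuity shows that $\psi$ is the identity.

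Thus $v^T(sG-M)v$ never vanishes for real $v\ne0$ and $s\ge0$. Its sign is constant by connectedness, and we choose the sign of $T$ to make it positive. Then all real triples $(s,v,v)$ with $s\ge0$ are valid, $\mathbf{He}(M)<0$, and $\mathbf{He}(G)\ge0$.

*Step 3: supports.* Suppose that $(E,F)\in\mathcal D$ and both ranges lie in a real subspace $V$. We claim that $E$ and $F$ vanish on $V^\perp$.

Otherwise, there are $z\in V^\perp$, an orthonormal basis $x_i$ of $V$ and distinct $s_i>0$ such that $x_i^T(F-s_iE)z\ne0$ for all $i$. For small $t>0$, apply (3) to
$$\Big(\sum x_ix_i^T+tE,\ \ \sum s_ix_ix_i^T+tF\Big)\in\mathcal D.$$
We may take $u_t$ to be a unit vector in the complex span of $V$. Along a sequence $t\to0$, it tends to a multiple of some $x_i$, and $\lambda_t\to s_i$. Multiplying (3) by $z$ gives $u_t^*(F-\lambda_tE)z=0$. The limit is a contradiction.

There are two consequences. First, for real $v\neq0$, (R2) gives $y$ with $y^TGv>0$ on $\mathcal K$. The claim, applied to $(0,vy^T)$, makes $y$ parallel to $v$. Hence $\mathbf{He}(G)>0$.

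Second, call $y$ *nonreal* if $V(y)=\operatorname{span}_{\mathbb C}(y,\bar y)$ has dimension two. If $\omega>0$ and $(j\omega,y,v)$ is valid, the claim gives $y\in V(v)$. For nonreal $y$, this means
$$v=ay+b\bar y,\qquad |a|\ne|b|.$$

*Step 4: perturbation of imaginary eigenvalues.* Take $k\in\{1,2\}$ valid triples $(j\omega_i,y_i,v_i)$ with distinct $\omega_i>0$ and nonreal $y_i$, such that $V=\bigoplus V(y_i)$ is a direct sum. The sum of the corresponding elements of $\mathcal D$ gives a pencil $F-\lambda E$ on $V$ with simple eigenvalues $\pm j\omega_i$.

Add $t$ times the element given by a valid triple $(s,y,v)$, where
$$y=\sum(\eta_iy_i+\eta_i'\bar y_i),\qquad v=\sum(\xi_iv_i+\xi_i'\bar v_i).$$
In these two bases the unperturbed pencil is diagonal. The real part of the eigenvalues near $\pm j\omega_i$ is therefore $t\sigma_i+O(t^2)$, where
$$\sigma_i=\operatorname{Re}\big[(s-j\omega_i)\xi_i\bar\eta_i+(s+j\omega_i)\xi_i'\bar\eta_i'\big].$$
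These shifts add when several triples are added. By (3), no positive combination of triples makes all the shifts negative. Separation from the negative orthant gives $c_i\ge0$, not all zero, such that
$$\sum c_i\sigma_i\ge0\quad\text{for every valid triple with }y,v\in V.\tag{5}$$

In particular, take $k=1$ and $v_1=e^{-j\phi}y_1$. Apply (5) to $(s,y_1+\bar y_1,y_1+\bar y_1)$. It gives $s\cos\phi+\omega_1\sin\phi\ge0$ for all $s\ge0$. Thus, for nonreal $y$ and $\omega>0$,
$$(j\omega,y,e^{-j\phi}y)\text{ valid}\ \Longrightarrow\ \phi\in[0,\pi/2]\pmod{2\pi}.\tag{6}$$

*Step 5: the multiplier is scalar and monotone.* For $\omega>0$ and nonreal $y$, let $\Phi(\omega,y)$ be the set of unit vectors $(a,b)$ for which $(j\omega,y,ay+b\bar y)$ is valid. This map is upper semicontinuous and has nonempty compact values. By Fort's theorem [14], such a map is also lower semicontinuous at each point of a residual, hence dense, set $\mathcal P$.

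Take $(\omega_i,y_i)\in\mathcal P$, $i=1,2$, as in Step 4, and any $(a_i,b_i)\in\Phi(\omega_i,y_i)$. Suppose that $c_2>0$ in (5). For $p,q\in\mathbb C$, put
$$y=y_1+\delta(py_2+q\bar y_2).$$
By lower semicontinuity, there are $(a,b)\in\Phi(\omega_1,y)$ tending to $(a_1,b_1)$ as $\delta\downarrow0$. The triple $(j\omega_1,y,ay+b\bar y)$ has $\sigma_1=0$. Dividing (5) by $\delta^2$ and passing to the limit gives, for all $p,q$,
$$\operatorname{Re}\left[\begin{pmatrix}j(\omega_1-\omega_2)\bar p& j(\omega_1+\omega_2)\bar q\end{pmatrix}\begin{pmatrix}a_2&\bar b_2\\ b_2&\bar a_2\end{pmatrix}^{-1}\begin{pmatrix}a_1p+b_1\bar q\\ a_1q+b_1\bar p\end{pmatrix}\right]\ge0.\tag{7}$$
If $c_1>0$, the same holds with the indices exchanged.

Now let $(\omega_2,y_2)\to(\omega_1,y_1)$ within $\mathcal P$, keeping the frequencies distinct and the sum of the planes direct. This is possible because $n\ge4$. By lower semicontinuity, we can arrange that $(a_2,b_2)\to(a_1,b_1)=:(a,b)$. Either version of (7) tends to
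$$\frac{\operatorname{Re}\big[j\bar q\,\big(ab(\bar p-p)+a^2q-b^2\bar q\big)\big]}{|a|^2-|b|^2}\ge0\quad\text{for all }p,q.$$
Varying $p$ forces $ab=0$. Varying $q$ excludes $a=0$. So, on $\mathcal P$, every element of $\Phi$ has the form $(e^{-j\phi},0)$, with $\phi\in[0,\pi/2]$ by (6).

With $q=0$, either version of (7) now reads
$$(\omega_1-\omega_2)\sin(\phi_1-\phi_2)\ge0.$$
Hence $\omega_1<\omega_2$ implies $\phi_1\le\phi_2$. This also holds when the two planes meet: compare both with a third point of $\mathcal P$, at an intermediate frequency, whose plane meets neither.

Let $\theta(\omega)$ be the supremum of the phases occurring on $\mathcal P$ at frequencies below $\omega$. It is nondecreasing and left-continuous. Every phase occurring on $\mathcal P$ at frequency $\omega$ lies in $[\theta(\omega),\theta(\omega+)]$.

*Step 6: the performance channel.* Fix a complex matrix $\Delta$ with $\|\Delta\|\le1/\gamma$. By the small gain theorem, $Z=j\omega G-M-B\Delta N$ is invertible on $\mathcal C$. For $(\omega,y)\in\mathcal P$, (R2) gives $v$ with $\operatorname{Re}y^*Zv>0$ on $\mathcal C$. Restricting to $N=0$ shows that $(j\omega,y,v)$ is valid. By Step 5, $v$ is a positive multiple of $e^{-j\phi}y$.

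Approach an arbitrary $(\omega,y)$ through $\mathcal P$ from lower frequencies. The limit is
$$\operatorname{Re}\big[e^{-j\theta(\omega)}y^*Zy\big]\ge0\quad\text{on }\mathcal C.$$
For $y\neq0$, this functional is not identically zero on $\mathcal K$. For nonreal $y$, both signs would otherwise be valid, contrary to (6). For multiples of real vectors, use $\mathbf{He}(G)>0>\mathbf{He}(M)$. By (R3) the inequality is strict, and the worst choice of $\Delta$ gives (2).

For uniqueness, suppose that $\mathbf{He}(MT')<0$ on the normalized set $\mathcal K$. Then $(0,v,T'v)$ is valid for every real $v\ne0$. Step 2 makes $T'$ a positive scalar. Any other phase function lies in $[\theta(\omega),\theta(\omega+)]$ for densely many $\omega$, so it equals $\theta$ at its continuity points. ∎

We call $\theta(\cdot)$ the **phase** of the test and put $\theta_\infty=\sup\theta$. The **aperture** of the test is the supremum of $|\arg y^*Gy|$ over all $y\ne0$ and all normalized members. It is zero exactly when every normalized slack matrix is symmetric. Dividing (2) by $\omega\to\infty$, for both $y$ and $\bar y$, shows that
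$$\text{aperture}\le\theta_\infty.$$

### 2.3 Dilated MIs with a Prescribed Phase

**Theorem 2.** *For every nondecreasing $\theta:(0,\infty)\to[0,\pi/2]$, there is a complete stability test whose members satisfy (2) with right side zero.*

**Proof.** For $\theta\equiv0$, use $G=G^T>0$ and $\mathbf{He}(M)<0$. For $\theta\equiv\pi/2$, use $M=M^T<0$ and $\mathbf{He}(G)>0$. These are the Lyapunov tests for $A$ and $A^{-1}$.

Otherwise, take all pairs for which some $\delta>0$ gives
$$\mathbf{He}\big(e^{-j\theta(\omega)}(j\omega G-M)\big)\ge\delta(1+\omega)I\quad\text{for all }\omega>0.$$
This set is open, convex and invariant under real congruence. It contains $(I,-aI)$ for every $a>0$. For each member, $G$ is invertible and $MG^{-1}$ has no eigenvalue on the imaginary axis. By connectedness, $MG^{-1}$ is Hurwitz.

By similarity and openness, it suffices to certify the real $2\times2$ representation of a complex number $\lambda$ with $\operatorname{Re}\lambda<0$. Extend $\theta$ to be odd. The functions $\arg(j\omega-\lambda)$ and $\theta(\omega)$ are both nondecreasing with values in $[-\pi/2,\pi/2]$, and the first is strictly increasing. Their difference has oscillation at most $\pi$, with equality only if $\theta_\infty=0$ or $\theta(0+)=\pi/2$. Both cases have been excluded. Hence some $g\in\mathbb C$ and $\delta>0$ satisfy
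$$\operatorname{Re}\big[e^{-j\theta(\omega)}(j\omega-\lambda)g\big]\ge\delta(1+|\omega|)\quad\text{for all }\omega\neq0.$$
Take $G$ to be the real representation of $g$. ∎

The inequality of [5], with its scalar $\epsilon\in(0,1)$ held fixed, corresponds to $\theta(\omega)=\arctan\frac{2\epsilon\omega}{1-\epsilon}$. This follows by evaluating its quadratic form at $(y,0,0,(\tfrac12+j\omega)y)$. The line search thus explores one curve in an infinite-dimensional family of phases.

## 3. Convex Dilated MIs for $L_2$ Gain

### 3.1 A Lower Bound on the Loss

The construction below pairs widely separated time scales with a Toeplitz matrix. This idea comes from the functional calculus counterexample of McIntosh and Yagi [15].

**Theorem 3.** *Let $n\ge4$, $B\ne0$ and $D=0$. The loss $\rho$ of any complete convex test satisfies*
$$\rho\ge\max\left\{\frac1{\cos\theta_\infty},\ \Big(\frac{n+1}{2}\Big)^{2\theta_\infty/\pi}\right\}.$$
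*In particular, the same bound holds with the aperture in place of $\theta_\infty$.*

**Proof.** Assume that $\rho<\infty$ and $T=I$. Fix $\omega>0$ and write $\theta=\theta(\omega)$. It suffices to prove the bound for this $\theta$.

*Step 1: a general bound.* Take $r\times r$ matrices $W\ge0$ and $F_1\ge0$, with $F_1$ real and $W+\bar W\ge I$. Put
$$E=2\operatorname{Re}(e^{-j\theta}W),\qquad F=2\omega\operatorname{Re}(je^{-j\theta}W)+F_1.$$
Let $g(s)=\sum_{k=1}^nd_ka_k/(s+a_k)$ have $a_k>0$, real $d_k$ and $\|g\|_\infty\le1$. Provided the inverses exist, we claim that
$$\rho\ge\Big\|\sum_kd_k(E+F/a_k)^{-1}\Big\|.\tag{8}$$

Take $0<\kappa<\gamma/\rho$. Realize $\kappa g$ by $A=-\operatorname{diag}(a_k)$, $b=(d_ka_k)_k$ and $c=\kappa(1,\dots,1)^T$. Since $B\ne0$, there are a unit vector $w$ and invertible matrices $P$ with $PB\to bw^T$. For $PB$ close to this limit, the system $(P^{-1}AP,B,e_1c^TP)$ has gain below $\gamma/\rho$, so it is certified.

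Apply (2) and Lemma 2, followed by congruence with $P$. With $b'=PBw$, we obtain $\lambda>0$ and a real $G$ with $\mathbf{He}(G)>0$ such that
$$\mathbf{He}\big(e^{-j\theta}(j\omega I-A)G\big)>\gamma^{-1}\big(\lambda b'b'^T+\lambda^{-1}G^Tcc^TG\big).$$
For real $h\ne0$, let $S$ have columns $\kappa(F+a_kE)^{-1}h$, so that $FS-ESA=hc^T$. Take the trace of the inequality against $S^TWS\ne0$, and add $\operatorname{tr}(S^TF_1SG)\ge0$ to the left side. This gives
$$c^TGS^Th>\frac{\lambda|Sb'|^2+\lambda^{-1}|SG^Tc|^2}{2\gamma}\ge\gamma^{-1}|Sb'|\,|SG^Tc|.$$
Thus $|Sb'|<\gamma|h|$. Letting $b'\to b$ and then $\kappa\to\gamma/\rho$ proves (8).

*Step 2: one fast mode.* Take $r=1$, $W=1/2$, $F_1=0$ and $g=a/(s+a)$. As $a\to\infty$, (8) gives $\rho\ge1/\cos\theta$. In particular, $\theta<\pi/2$.

*Step 3: $n$ time scales.* Put $\beta=2\theta/\pi<1$ and
$$\ell(z)=\Big(\frac{1+z}{1-z}\Big)^{\beta/2}.$$
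Let $L$ be the $n\times n$ lower triangular Toeplitz matrix of the Taylor coefficients of $\ell$. For $u\in\mathbb C^n$, let $p(z)$ be the polynomial with coefficient vector $L^{-T}u$. Define $W$ by letting $u^*Wu$ be the integral of $|\ell p|^2$ over the lower unit semicircle, with measure $|dz|/2\pi$. Then $\bar W$ corresponds to the upper semicircle.

The entries of $u$ are Fourier coefficients of $\bar\ell p$, so Bessel's inequality gives $W+\bar W\ge I$. The argument of $\ell^2$ is $\theta$ on the upper semicircle and $-\theta$ on the lower one. Hence
$$E=L^{-1}L^2L^{-T}=LL^{-T}.$$

Take $F_1=\operatorname{diag}(t^{2k-1})_{k=1}^n$, $a_k=t^{2k}$ and
$$g(s)=\frac{a_n}{s+a_n}\prod_{k<n}\frac{s-a_k}{s+a_k}.$$
As $t\to\infty$, we have $d_n\to1$ and $d_k\to2(-1)^{n-k}$ for $k<n$. Also, $(E+F/a_k)^{-1}$ tends to the inverse of the leading $k\times k$ block of $E$, padded with zeros. This limit is $L^TP_kL^{-1}$, where $P_k$ projects onto the first $k$ coordinates.

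Let $J=\operatorname{diag}((-1)^{n-k})$. The sum in (8) tends to $L^TJL^{-1}$. Since $\ell(-z)=1/\ell(z)$, this equals $L^TLJ$. Therefore $\rho\ge\|L\|^2$.

The sum of the entries of $L$ is at most $n\|L\|$, and it equals the coefficient of $z^{n-1}$ in $\ell(z)(1-z)^{-2}$. All coefficients of $(1+z)^{\beta/2}/(1-z)$ are at least $1$, by the alternating binomial series. So that sum is at least the corresponding coefficient of $(1-z)^{-2-\beta/2}$. Consequently,
$$\|L\|\ge\prod_{k=2}^n\Big(1+\frac{\beta}{2k}\Big)\ge\prod_{k=2}^n\Big(1+\frac1k\Big)^{\beta/2}=\Big(\frac{n+1}2\Big)^{\beta/2}.\qquad∎$$

### 3.2 Lossless Convex Tests

**Theorem 4.** *Let $n\ge4$, $B\ne0$ and $\|D\|<\gamma$, and let $\mathcal C$ be a lossless convex test. There is a fixed invertible $T$ such that, whenever $(G,AG,CG)\in\mathcal C$, the matrix $GT$ is symmetric positive definite and a positive multiple of it satisfies (1).*

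**Proof.** Suppose first that $D=0$. The loss is $1$, so Theorem 3 gives $\theta\equiv0$. The aperture is then zero, and the normalized $G$ is symmetric and positive definite. By (2) and Lemma 2,
$$\mathbf{He}(AG)+\gamma^{-1}\big(\lambda BB^T+\lambda^{-1}GC^TCG\big)<0$$
for some $\lambda>0$. Thus $Q=G/\lambda$ satisfies (1).

For general $D$, put $R=\gamma^2I-D^TD$ and $S=\gamma^2I-DD^T$. A Schur complement shows that (1) has the same solutions $Q$ for $(A,B,C,D)$ as for
$$\big(A+BR^{-1}D^TC,\ \ \gamma BR^{-1/2},\ \ \gamma S^{-1/2}C,\ \ 0\big).$$
The induced change of $(G,M,N)$ is linear and invertible. It leaves $G$ unchanged and fixes the triples with $N=0$. By Lemma 1, it takes $\mathcal C$ to a lossless test with zero feedthrough. ∎

### 3.3 A Dilated LMI without Line Search

**Theorem 5.** *Let $n\ge1$, $D=0$, $0<\theta<\pi/2$ and $\beta=2\theta/\pi$. For a real square $G$, write $\tilde G=e^{-j\theta}G$. The LMIs*
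$$\mathbf{He}(j\tilde G)>0,\qquad\begin{pmatrix}\mathbf{He}(A\tilde G)&B&\tilde G^*C^T\\ \star&-\gamma I&0\\ \star&\star&-\gamma I\end{pmatrix}<0\tag{9}$$
*define a convex test with loss at most*
$$\rho_\theta=\Big(\frac{c_0\,n}{\beta^2\cos\theta}\Big)^{\beta},$$
*where $c_0$ is an absolute constant. For $n\ge4$, its aperture is $\theta$.*

*Consequently, for $n\ge4$ and $B\ne0$, the infimum of the loss over complete convex tests of aperture at least $\theta$ lies between $((n+1)/2)^\beta$ and $\rho_\theta$.*

The proof interpolates in the angle $\theta$, in the manner of Stein. It also uses a Besov-type bound for rational functions, familiar from Hankel operator theory [16], and the harmonic majorant behind Kolmogorov's inequality for conjugate functions. Both estimates are derived below.

**Proof.** *Step 1: (9) is a test.* Evaluating (9) at $y$ and $\bar y$ gives
$$|\arg y^*Gy|<\theta,\qquad|\arg(-y^*AGy)|<\pi/2-\theta.$$
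So $G$ is invertible. Taking $y$ to be a left eigenvector shows that $A$ is Hurwitz. For $\omega\ge0$, (9) implies
$$\mathbf{He}\big((j\omega I-A)\tilde G\big)>\gamma^{-1}(BB^T+G^TC^TCG).$$
Evaluation at $y^*=\eta^*C(j\omega I-A)^{-1}$ gives $\|T_{zw}(j\omega)\|<\gamma$.

Every $G$ with numerical range in the open sector $|\arg|<\theta$ occurs, with $N=0$ and $M=-tI$ for large $t$. The loss bound below shows that the test is complete. Its normalization is $T=I$, so its aperture is $\theta$.

*Step 2: duality.* Suppose that $A$ is Hurwitz and (9) is infeasible. We must show that $\gamma\le\rho_\theta\|T_{zw}\|_\infty$.

The theorem of alternatives for strict LMIs [1] gives semidefinite multipliers for the two inequalities, not both zero. Write the first as $R$, and the second as $XX^*$, where $X$ has block rows $Y,\Xi,H$. The terms linear in $G$ and the constant terms give
$$\operatorname{Re}\big[e^{-j\theta}(YY^*A+YH^*C-jR)\big]=0,$$
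$$2\operatorname{Re}\operatorname{tr}(Y^*B\Xi)\ge\gamma\|\Xi\|_F^2+\gamma\|H\|_F^2.$$
In particular, $\|B^TY\|_F\ge\gamma\|H\|_F$.

Put $\mathbf Y=[Y\ \ \bar Y]$ and $\Theta(z)=\operatorname{diag}(e^{-jz/2}I,e^{jz/2}I)$. Define
$$E(z)=\mathbf Y\Theta(z)^2\mathbf Y^*,\qquad F(z)=je^{-jz}R-je^{jz}\bar R,\qquad U=\Theta(\theta)[H\ \ \bar H]^*.$$
At $z=\theta$, the linear equation becomes
$$EA-F+\mathbf Y\Theta UC=0.\tag{10}$$
If $u$ is real and $u^T\mathbf Y=0$, then (10) gives $2\sin\theta\,u^TRu=0$. So $R$ and $\bar R$ are supported on $V=\operatorname{range}\mathbf Y$. Also $V\ne0$, since otherwise both multipliers vanish. All inverses below are taken on $V$.

Let $\phi=\operatorname{Re}z\in[0,\pi/2)$. The numerical ranges of $E$ and $F$ lie in sectors of half-angles $\phi$ and $\pi/2-\phi$ about the positive axis. Therefore
$$|u^*(sE+F)u|\ge\operatorname{Re}s\,|u^*Eu|\ge\operatorname{Re}s\,\cos\phi\,|\mathbf Y^*u|^2\qquad(\operatorname{Re}s>0).\tag{11}$$
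For $\Lambda=E^{-1}F$, this resolvent bound shows that $e^{-\Lambda t}$ is bounded for $t\ge0$. With $h(t)=Ce^{At}B$, define
$$\Psi(z)=\int_0^\infty\Theta\mathbf Y^*e^{-\Lambda t}E^{-1}\mathbf Y\Theta\,U\,h(t)\,dt.$$
This function is analytic for $0<\phi<\pi/2$ and continuous up to $\phi=0$.

Equation (10) is a Sylvester equation for the orthogonal projection onto $V$. It shows that this projection equals $\int_0^\infty e^{-\Lambda t}E^{-1}\mathbf Y\Theta UCe^{At}dt$ at $z=\theta$. Hence $U\ne0$ and $\Psi(\theta)=\Theta(\theta)\mathbf Y^*B$, which gives
$$\|\Psi(\theta)\|_F\ge\gamma\|U\|_F.$$
It remains to prove that $\|\Psi(\theta)\|_F\le\rho_\theta\|U\|_F\|T_{zw}\|_\infty$. The formula for $\Psi$ is linear in $U$ and in $h$, so we normalize $\|U\|_F=\|T_{zw}\|_\infty=1$.

*Step 3: the line $\phi=0$.* On this line, $E>0$, $F$ is skew-Hermitian and $\Theta>0$. The matrix $X_0=E^{-1/2}\mathbf Y\Theta$ satisfies $X_0X_0^*=I$. Writing $E^{-1/2}FE^{-1/2}=j\Omega$, we have
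$$\Psi=X_0^*\int_0^\infty e^{-j\Omega t}X_0Uh(t)\,dt.$$
In an eigenbasis of $\Omega$, each row of $X_0U$ is multiplied by a value of $T_{zw}$ on the imaginary axis. Thus $\|\Psi\|_F\le1$ when $\phi=0$.

*Step 4: decomposition into first-order systems.* Write $\zeta=x+jy$, and let $\iint$ denote integration over $x>0$ with respect to area. Fourier inversion in $y$, followed by integration in $x$, gives
$$h(t)=\frac2\pi\iint x\,T_{zw}''(\zeta)\,e^{-\bar\zeta t}.$$
In a balanced minimal realization, both Gramians have trace at most $n$. The Laplace transform of $2(t/\pi)^{1/2}e^{At}$ is $(\zeta I-A)^{-3/2}$. In that realization, Plancherel's theorem therefore gives
$$\iint\|(\zeta I-A)^{-3/2}B\|_F^2\le4n,\qquad\iint\|C(\zeta I-A)^{-3/2}\|_F^2\le4n.$$
Since $T_{zw}''=2C(\zeta I-A)^{-3}B$, the Cauchy–Schwarz inequality yields
$$\iint\|T_{zw}''\|\le8n.\tag{12}$$

Put $\psi=\arg\bar\zeta\in(-\pi/2,\pi/2)$. The matrix $e^{-2j\psi z/\pi}(\bar\zeta E+F)$ is a combination of the semidefinite matrices $YY^*$, $\bar Y\bar Y^*$, $R$ and $\bar R$. The arguments of its four coefficients are affine in $\phi$. They equal $(\psi,\psi,\frac\pi2,-\frac\pi2)$ at $\phi=0$ and $(-\frac\pi2,\frac\pi2,-\psi,-\psi)$ at $\phi=\pi/2$. So this matrix has positive Hermitian part on $V$ throughout the open strip. Hence
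$$K_\zeta(z)=x\,e^{2j\psi z/\pi}\,\mathbf Y^*(\bar\zeta E+F)^{-1}\mathbf Y$$
satisfies $\mathbf{He}(K_\zeta)\ge0$ there. By (11), $\|K_\zeta(\theta)\|\le1/\cos\theta$.

Fix $\Gamma$ with $\|\Gamma\|_F=1$, and let $f=\operatorname{tr}(\Gamma^*\Psi)$. By Fubini's theorem,
$$f(z)=\frac2\pi\iint e^{-2j\psi z/\pi}\operatorname{tr}\big(K_\zeta\,\Theta UT_{zw}''(\zeta)\Gamma^*\Theta\big).$$
Split $UT_{zw}''\Gamma^*$ into its four blocks. Each block, padded with zeros, can be written as $\sum_{l=0}^3j^lP_l$, with $P_l\ge0$ and $\sum\operatorname{tr}P_l\le2\|T_{zw}''\|$. In the integrand, each block carries a scalar factor $e^{jcz}$ with $c$ real and $|c|\le2$. Expanding these factors in powers of $z$ and using (12), we obtain
$$f(z)=\sum_{k\ge0}\frac{(2jz)^k}{k!}\sum_{l=0}^3j^lg_{kl}(z),\qquad\sum_l|g_{kl}(\theta)|\le\mu:=\frac{41n}{\cos\theta}.$$
Here each $g_{kl}$ is analytic with nonnegative real part, and the signs of $(c/2)^k$ have been absorbed into $j^l$. Harnack's inequality bounds such functions locally in terms of their values at $\theta$, which justifies the interchanges.

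*Step 5: interpolation.* Since $|g|^{1/2}\le\sqrt2\operatorname{Re}g^{1/2}$ when $\operatorname{Re}g\ge0$, the nonnegative harmonic function
$$u=\sqrt2\sum_{k,l}2^{-k/2}\operatorname{Re}g_{kl}^{1/2}$$
satisfies $|f|^{1/2}\le e^{2|z|}u$ and $u(\theta)\le10\sqrt\mu$. Put $\tau=10\sqrt\mu/\beta$. Then
$$\tfrac12\log|f|-u/\tau\le2|z|+\log\tau.$$
For $z=\phi+jt$, the function $q=\phi(t^2-\phi^2/3+4)$ is harmonic and nonnegative in the strip. It is at least $2|z|$ on the line $\phi=\pi/2$. Together with Step 3, this shows that the subharmonic function
$$\tfrac12\log|f|-u/\tau-q-\frac{2\phi}\pi\log\tau$$
has nonpositive upper limits on both boundary lines. It grows at most linearly, so it is nonpositive by the Phragmén–Lindelöf principle.

At $z=\theta$, we get $\frac12\log|f(\theta)|\le\beta(1+2\pi+\log\tau)$. Since $\Gamma$ was arbitrary, the required bound follows with $c_0=4100\,e^{2+4\pi}$. ∎

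The constant $c_0$ has not been optimized. For each fixed $n$, we have $\rho_\theta\to1$ as $\theta\to0$.

## 4. Consequences for Multi-objective and Robust Problems

### 4.1 State Feedback Case

Consider finitely many $L_2$ objectives, or vertices of a polytope, with closed loops $(A_i,B_i,C_i,D_i)$ and levels $\gamma_i>\|D_i\|$. The matrices $A_i$ and $C_i$ depend on a common gain $K$. We compare two designs.

- **Algorithm 1** (conventional approach with scaling). Impose (1) on objective $i$ with Lyapunov matrix $Q/\lambda_i$, where $Q>0$ is common and $\lambda_i>0$. After multiplication by $\lambda_i$, these are LMIs in $(Q,KQ,\lambda_i)$.
- **Algorithm 2** (any convex dilation). Choose convex tests $\mathcal C_i$, and impose $(G,A_iG,C_iG)\in\mathcal C_i$ with a common $G$.

The inequalities of [5] have two guarantees once their scalar is searched. Each is lossless, and together they accept every closed loop that has a common Lyapunov matrix. The next theorem shows what those guarantees imply for a convex method.

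**Theorem 6 (Multi-objective).** *Let $n\ge4$ and $B_i\ne0$ for all $i$. Suppose that each $\mathcal C_i$ is lossless. Suppose also that closed loops satisfying (1) with a common $Q$ are always certified with a common $G$. Then every gain that is feasible for Algorithm 2 is feasible for Algorithm 1.*

**Proof.** Let $T_i$ be the matrix obtained for $\mathcal C_i$ in Theorem 4. For any Hurwitz $A$, the systems $(A,B_i,0,D_i)$ satisfy (1) with a common $Q$, namely a large multiple of a Lyapunov matrix of $A$. The intersection of the slices $\mathcal C_i\cap\{N=0\}$ is therefore a complete stability test.

On this intersection, $\mathbf{He}(MT_i)<0$ for every $i$. By the uniqueness argument in Theorem 1, the $T_i$ are positive multiples of one another. Theorem 4 now shows that $Q=GT_1$ solves Algorithm 1 with suitable $\lambda_i$. ∎

### 4.2 Example

The LMI (9) is not lossless, and it can succeed where Algorithm 1 fails. Take $B=C=I$, $D=0$ and
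$$A_1=-\begin{pmatrix}40&20\\-1&2\end{pmatrix},\quad A_2=-\begin{pmatrix}2&1\\-20&40\end{pmatrix},\quad G=\begin{pmatrix}2&-1\\1&2\end{pmatrix}.$$
The product $A_1A_2$ has trace $-241$ and determinant $10^4$, so its eigenvalues are real and negative. Thus $A_1+tA_2^{-1}$ is singular for some $t>0$. This rules out a common Lyapunov matrix, and Algorithm 1 is infeasible at every level.

On the other hand, $A_1G=-\operatorname{diag}(100,5)$, $A_2G=-\operatorname{diag}(5,100)$ and $G^TG=5I$. The numerical range of $G$ has half-angle $\arctan\frac12<\pi/6$. With $\theta=\pi/6$, (9) holds at both vertices for $\gamma=0.7$, and hence on the whole segment between them. Two decoupled copies give an example of order four.

## 5. CONCLUSIONS

For order at least four, every complete, relatively open convex condition in $(G,AG,CG)$ is governed by one monotone phase function. When $B\ne0$, a lossless $L_2$ condition must have zero phase, and its normalized slack matrix is then a conventional Lyapunov matrix. Within this class of conditions, the non-convexity of lossless dilation is therefore unavoidable, as suggested in [5]. For strictly proper systems, keeping convexity at aperture $\theta\in(0,\pi/2)$ costs a worst-case factor of order $n^{2\theta/\pi}$, and the LMI (9) attains this order. The rigidity results do not cover orders $n\le3$, other changes of variables, or conditions that certify only some of the closed loops of a given plant.
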